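# A Short Proof of Replication-proofness for Hierarchical Explore-then-Commit

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit bandit mechanisms for Bayesian agents who may register copies of their own arms. The main theorem of Shin, Esmaeili and Hajiaghayi states that hierarchical explore-then-commit with a restart is replication-proof. We give a one-page proof using only symmetry, a monotone coupling and Hoeffding's inequality. It compares every strategy with an ideal agent who always commits to a best arm: a replicating agent falls short of this benchmark by at least a certain amount, and a truthful agent by at most the same amount. The original argument relies on an unstated convention about the order of exploration. We need only a weaker form of it, and we show that the statement is false with no convention. We also recover the original regret bound, and make it logarithmic by changing the parameters.

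## 1 Introduction

A multi-armed bandit algorithm must spend pulls on each arm to learn its quality. When the arms belong to agents who share in the rewards, these pulls are valuable, and an agent may try to collect more of them by registering an arm several times. Shin, Lee and Ok (2022) formalized this problem. For agents who know their own means, they solved it with a hierarchy that first selects an agent and then one of that agent's arms.

Shin, Esmaeili and Hajiaghayi (2025), henceforth SEH, considered *Bayesian* agents, who know only the prior from which their means are drawn. Their main result (SEH, Theorem 4) is that running explore-then-commit (ETC) at both levels, with one restart of the lower level, makes it a dominant strategy to register no copies. They complement it with a regret bound of order $\sqrt{T\ln T}$ (SEH, Theorem 5).

Their proof is the only one we know. It develops a single-agent theory of regret under random permutations and integrates over the best rival's score. It then estimates the probability of winning from both sides, with a positive-correlation step for the lower estimate, and balances the resulting error terms. We show that the winning probabilities of the two strategies never need to be compared with each other.

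**Outline of the paper.** Section 2 gives the model and the algorithm, and Section 3 explains why the exploration order matters. Section 4 states a lemma about one run of ETC, and Section 5 states the main theorem and the regret bound. Related works are in Appendix A, and the proofs follow it. The whole proof of the main theorem is in Appendices C and D.

### 1.1 Contributions and techniques

The idea is already visible with one agent.

**Example 1.** An agent has two Bernoulli arms whose means are $0.3$ and $0.7$ in random order, and ETC explores each registered arm $m$ times. An *ideal* agent explores both arms and is then told which is better, so pull $2m+1$ earns it $0.7$ on average. An agent with a copy is still exploring at that pull and earns $0.5$, so it loses at least $0.2$. A truthful agent differs from the ideal one only if ETC commits to the wrong arm. If that has probability at most $0.2/T$, the truthful agent loses at most $0.2$.

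> *One extra exploration pull costs at least as much as the entire risk of a wrong commitment.*

With several agents, each agent has up to two runs of ETC. Both the extra pull and the risk are charged once for each run in which the ideal agent gets past exploration. The probability of winning therefore enters both bounds through the same factor, and we never estimate it.

The algorithm, the splitting of the payoff at the restart, the averaging over arrangements of the means, and the domination of a replicator's score by means of the best arm all come from SEH. What is new is using the ideal agent as a benchmark for the *whole payoff* and charging replication for a single pull. This removes the permutation-regret formalism, the integral, the correlation step and the balancing of errors. It also covers horizons that end during exploration, and allows $m$ to be smaller by a factor of $L$, the largest number of original arms of an agent.

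## 2 Model

There are $n$ agents and a horizon $T$. Agent $i$ owns a set $\mathcal O_i$ of $l_i\le L$ original arms.

**Bayesian agents.** The means of agent $i$'s originals are drawn i.i.d. from a prior $F_i$, independently across agents. Given the means, rewards are independent and lie in $[0,1]$. We make the two assumptions of SEH's theorem.

- *Discrete priors.* Distinct points in the support of any one $F_i$ are at least $\Delta\in(0,1]$ apart.
- *Stochastic order.* If $\mu_a\ge\mu_b$, then the reward of arm $a$ first-order stochastically dominates that of arm $b$.

By the second assumption, a reward law is determined by its mean $v$, and its quantile function $Q_v$ is pointwise nondecreasing in $v$.

**Agent's strategy and payoff.** Before the means are drawn, agent $i$ registers a list $\mathcal S_i$ consisting of its originals and any finite number of copies of them. A copy has the same mean as its original. The payoff $u_i(\mathcal S_i,\mathcal S_{-i})$ is a fixed fraction of the expected total reward from the agent's arms. We normalize the fraction to $1$.

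**Definition 1 (Replication-proof).** An algorithm is *replication-proof* if $u_i(\mathcal S_i,\mathcal S_{-i})\le u_i(\mathcal O_i,\mathcal S_{-i})$ for all $T$, $i$, $\mathcal S_i$ and $\mathcal S_{-i}$.

**Definition 2 (Regret).** Given the means, the expected regret is $T\max_a\mu_a-\mathbb E\sum_{t\le T}\mu_{I_t}$, where $I_t$ is the arm pulled in round $t$.

**Mechanism procedure.** ETC on a list first follows a *schedule*, which is a sequence containing each entry of the list $m$ times. It then commits to an entry with the highest empirical mean. A *run of length $h$* consists of its first $h$ pulls. SEH's hierarchical ETC with restarting, H-ETC-R, has two stages and stops whenever round $T$ is completed.

1. In the first $\tau=nM$ rounds, the agents receive $M$ pulls each, in a fixed order. Each agent's pulls form a run of ETC on its list. The total reward of this run is the agent's *score*.
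2. An agent with the highest score *wins* all remaining rounds. They form a fresh run of ETC on its list.

An agent's schedules depend only on its own list. Schedules and tie-breaking priorities may be random, in which case they are drawn in advance, independently of the means and rewards.

**Concentration.** The only external result we use is the following case of Hoeffding's inequality (Hoeffding, 1963, Theorem 2). Let $Y$ and $Z$ each be an average of at least $k$ variables in $[0,1]$, with all these variables independent. If $\mathbb EY-\mathbb EZ\ge d>0$, then

$$\Pr[Z\ge Y]\le e^{-kd^2}.\tag{2.1}$$

## 3 Failure of Unrestricted Schedules

SEH's theorem does not specify the schedule, but its proof restricts it twice. The proof begins by taking the lower-level exploration to end within the first stage. Its upper bound on the winning probability then couples a replicator's first $l_im$ pulls with the exploration of the originals. Some restriction is necessary.

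**Proposition 1.** *Let $M\ge2m$ and $T\ge8M$. Suppose that lists may be arbitrarily long, that agents order them, and that the schedule sees only list positions. Then H-ETC-R is not replication-proof, even for $n=L=2$ and $\Delta=1$.*

The agent hides one original among many copies of the other, which sometimes gives it a score that it could not reach truthfully (Appendix B). The following condition rules this out.

**Definition 3 (Covered list).** A list is *covered* if each original, counted together with its copies, occurs at least $m$ times among the first $M$ entries of the first-stage schedule.

For $M\ge mL$, either of SEH's two restrictions alone implies coverage:

- If *originals come first*, meaning that every schedule begins with the truthful one, then every list is covered, however long.
- If $|\mathcal S_i|\le M/m$, then $\mathcal S_i$ is covered under every schedule.

## 4 Warm-up: Single-agent Setting

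Fix an agent with $l$ originals, and condition on the multiset $\{v_1,\dots,v_l\}$ of their means. The vector $\mu$ of means is then a uniformly random arrangement of these values. Put

$$v^*=\max_a v_a,\qquad \delta_a=v^*-v_a,\qquad g=\frac1l\sum_{a=1}^l\delta_a,\qquad c(h)=\mathbf 1\{h>lm\}.$$

A scheduled pull is chosen independently of $\mu$. Its expected reward is therefore $v^*-g$, whatever the list.

**Definition 4 (Ideal run).** The *ideal run* is identical to the truthful run, except that when the truthful run commits to a suboptimal arm, the ideal run commits to an optimal one.

An ideal run of length $h$ has expected reward

$$b(h)=hv^*-g\min(h,lm).$$

**Lemma 1.** *Let $m\ge2\ln(2T)/\Delta^2$ and $h\le T$.*

*(a) A run of length $h$ on a list with at least one copy has expected reward at most $b(h)-g\,c(h)$.*

*(b) Given $\mu$, the truthful and ideal runs of length $h$ differ with probability at most $g\,c(h)/T$.*

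The proof is in Appendix C. Since total rewards lie in $[0,T]$, part (b) shows that the truthful run earns at least $b(h)-g\,c(h)$ in expectation. Together with part (a), this proves that ETC is replication-proof for a single agent.

## 5 Multi-agent Replication-proof Algorithm

SEH take $m=2L\ln(2T)/\Delta^2$, $M\ge mL$ and $\tau=nM$. The main theorem includes this choice, rounded up to integers.

**Theorem 1.** *Let $m\ge2\ln(2T)/\Delta^2$, $M\ge mL$ and $\tau=nM$. Under H-ETC-R,*

$$u_i(\mathcal S_i,\mathcal S_{-i})\le u_i(\mathcal O_i,\mathcal S_{-i})$$

*for every agent $i$, every covered list $\mathcal S_i$ and arbitrary $\mathcal S_{-i}$. In particular:*

*(i) If originals come first, H-ETC-R is replication-proof.*

*(ii) Under arbitrary schedules, H-ETC-R is replication-proof if it is run only on the agents whose lists have at most $M/m$ entries.*

Version (ii) does not require the principal to recognize copies.

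*Proof sketch.* Condition on the rivals and on the multiset of the agent's means. Let $u^*$ be the payoff of an agent whose two runs are ideal, and let $\kappa$ be the expected number of its runs that get past exploration. The two parts of Lemma 1 give the two inequalities

$$u(\mathcal S)\;\le\;u^*-g\kappa\;\le\;u(\mathcal O).$$

The full proof is in Appendix D.

For the regret, we assume that distinct means of *different* agents are also at least $\Delta$ apart. SEH's proof of their regret bound uses this too.

**Theorem 2.** *Under this assumption, let all agents be truthful and let $T\ge2$. For every realization of the means, H-ETC-R has expected regret*

*(a) $O\big((n+L^2/\Delta^3)\sqrt{T\ln T}\big)$ for SEH's parameters $m=\lceil2L\ln(2T)/\Delta^2\rceil$ and $M=\max(mL,\lceil\sqrt{T\ln T}\rceil)$;*

*(b) $O(nL\ln T/\Delta^3)$ for $m=\lceil2\ln(2T)/\Delta^2\rceil$ and $M=\lceil2Lm/\Delta\rceil$.*

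Theorem 1 applies to both choices. Part (a) implies SEH's bound $O(nL^3\sqrt{T\ln T}/\Delta^3)$. The proof, in Appendix E, applies (2.1) to the ideal scores.

**Discussion.** SEH's text and proof concern the committing algorithm of Section 2. Their pseudocode (Algorithm 5), read literally, instead reselects the empirically best agent and arm in every round after exploration. Call this the *updating variant*, with ties broken uniformly at random in each round. The same benchmark handles it (Appendix F).

**Proposition 2.** *Suppose that originals come first and $m\ge2L\ln(2T)/\Delta^2$. The updating variant is replication-proof if $M>mL$, and can fail to be so if $M=mL$.*

## 6 Conclusion

Replication-proofness of hierarchical ETC follows from comparing one wasted pull with the risk of one wrong commitment. The comparison also shows what the exploration order must guarantee, and it leads to logarithmic regret. Like SEH's main theorem, our results assume that $\Delta$ and $L$ are known.

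## References

- M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015. arXiv:1004.3630.
- M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014. arXiv:0812.2291.
- M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. Multi-armed bandit problems with strategic arms. *COLT*, 2019.
- S. A. Esmaeili, S. Shin and A. Slivkins. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. *AAAI*, 2025. arXiv:2312.07929.
- Z. Feng, D. Parkes and H. Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*, 2020.
- C. Hays, R. Li, B. Flanigan and M. Raghavan. Strategic candidacy in generative AI arenas. arXiv:2603.26891, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
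- S. Shin, S. A. Esmaeili and M. Hajiaghayi. Replication-proof bandit mechanism design with Bayesian agents. *AAAI*, 2025. arXiv:2312.16896. Numbering follows the arXiv version of February 2025.
- S. Shin, S. Lee and J. Ok. Multi-armed bandit algorithm against strategic replication. *AISTATS*, PMLR 151:403–431, 2022.
- A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 2019.

## Appendix A: Related Works

The closest work is SEH, and Section 1.1 lists the ideas we take from it. The replication model and the hierarchy are due to Shin, Lee and Ok (2022), who also compare strategies through couplings and stochastic order. Hays et al. (2026) obtain approximate robustness to clones in a different setting, the ranking of generative models.

Another line of work lets arms alter the rewards they deliver (Braverman et al., 2019; Feng et al., 2020; Esmaeili et al., 2025). Separating exploration from exploitation is central to truthful pay-per-click auctions (Babaioff et al., 2014). The monotonicity argument in Appendix F is of the kind used for index policies by Babaioff et al. (2015) and Esmaeili et al. (2025). Bounding ETC's error probability by Hoeffding's inequality is standard (Slivkins, 2019, Chapter 1), as is the quantile coupling.

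## Appendix B: Proof of Proposition 1

All rewards equal their means. Agent 1 has two originals, with prior uniform on $\{0,1\}$. Agent 2 has one arm of value $1-m/(2M)$, so its score is $M-m/2$. Let $N=T-2M\ge6M$.

If agent 1 is truthful, it scores at most $M-m$ unless $\mu=(1,1)$. Its payoff is therefore at most $M+N/4$.

Now let it register a list of length $4M$. Some position is missed by the first $M$ scheduled pulls with probability at least $3/4$. The agent puts arm 2 there and fills the rest with arm 1 and its copies. If $\mu=(1,1)$, it wins and collects $N$ in the second stage. If $\mu=(1,0)$ and arm 2 is missed, it scores $M$, wins, and collects at least $N-m$. Its payoff is at least

$$\frac N4+\frac3{16}(N-m)\ \ge\ \frac N4+\frac{33}{32}M,$$

which exceeds the truthful payoff. ∎

## Appendix C: Proof of Lemma 1

(a) The schedule has more than $lm$ entries, so the first $\min(h,lm+1)$ pulls have expected reward $v^*-g$ each. No pull has expected reward above $v^*$. The total is at most

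$$hv^*-g\min(h,lm+1)=b(h)-g\,c(h).$$

(b) If $h\le lm$, the runs agree. Otherwise $T>lm\ge l/\Delta$. Compare a suboptimal arm $a$ with a fixed optimal arm. By (2.1) and $\delta_a\ge\Delta$, the truthful run commits to $a$ with probability at most

$$e^{-m\Delta^2}\le\frac1{T^2}\le\frac{\Delta}{lT}\le\frac{\delta_a}{lT}.\tag{C.1}$$

Summing over the suboptimal arms gives $g/T$. ∎

## Appendix D: Proof of Theorem 1

Fix agent $i$, drop its index, and let $\mathcal S$ be a covered list with at least one copy. Condition on the schedules, the tie-breaking priorities, the other agents' scores, and the multiset of agent $i$'s means. The arrangement $\mu$ remains uniform, so Section 4 applies. It suffices to compare the conditional payoffs, which we denote by $u$.

The agent's total reward has the form

$$A+W(A)\,B\ \in[0,T].$$

Here $A$ and $B$ are the rewards of two runs that are independent given $\mu$, of lengths $h_1\le M$ and $h_2=\max(T-\tau,0)$. The nondecreasing function $W$, with values in $\{0,1\}$, says whether a score wins. If $T\le\tau$ we set $W\equiv0$, and otherwise $h_1=M$. None of $h_1$, $h_2$ and $W$ depends on the agent's list.

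**The benchmark.** Let $A^*$ and $B^*$ be the rewards of the ideal runs, and let $q=\Pr[W(A^*)=1\mid\mu]$. When $h_1=M$, the score $A^*$ is, given $\mu$, a sum of independent rewards: $m$ with each mean $v_a$, and $M-lm$ with mean $v^*$. So $q$ does not depend on $\mu$. The ideal agent's payoff is therefore $u^*=b(h_1)+q\,b(h_2)$. Put

$$\kappa=c(h_1)+q\,c(h_2).$$

**Replicating loses at least $g\kappa$.** Given $\mu$, the list $\mathcal S$ wins with probability at most $q$. To see this, assume $T>\tau$, and generate the reward of the $s$-th pull, of arm $a_s$, as $Q_{\mu_{a_s}}(U_s)$ with independent uniform variables $U_s$. By coverage, we can mark $m$ scheduled pulls of each original or its copies in the first run. In each of the other $M-lm$ terms of the score, replace $\mu_{a_s}$ by $v^*$. The sum does not decrease, and it now has the law of $A^*$. Since $W$ is nondecreasing, the claim follows.

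The two runs are independent given $\mu$, and $B\ge0$. Hence Lemma 1(a) gives

$$u(\mathcal S)\le\mathbb EA+q\,\mathbb EB\le u^*-g\kappa.$$

**Being truthful loses at most $g\kappa$.** The truthful and ideal total rewards are equal unless the first runs differ, or the ideal agent wins and the second runs differ. By Lemma 1(b), this has probability at most

$$\frac{g\,c(h_1)}T+q\,\frac{g\,c(h_2)}T=\frac{g\kappa}T.$$

Both totals lie in $[0,T]$, so $u(\mathcal O)\ge u^*-g\kappa\ge u(\mathcal S)$.

In case (i), every list is covered. In case (ii), the truthful list is admitted, every admitted list is covered, and an excluded agent earns nothing. ∎

## Appendix E: Proof of Theorem 2

We first show that the regret is at most $3nM$ whenever $M\ge2Lm/\Delta$. We may assume $T>nM$.

An agent's ideal score divided by $M$ is an average of $M$ independent rewards. Its expectation lies below the agent's best mean by at most $Lm/M\le\Delta/2$. Call an agent optimal if it owns a globally best arm. By (2.1), the ideal score of a given non-optimal agent reaches that of a fixed optimal agent with probability at most

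$$e^{-M\Delta^2/4}\le e^{-m\Delta^2/2}\le\frac1{2T}.$$

By Lemma 1(b) and $g\le1$, each of the $n+1$ runs differs from its ideal version with probability at most $1/T$. Outside all these events, an optimal agent wins and commits to a best arm, so at most $nM+Lm$ pulls are suboptimal. As $M\ge2Lm\ge4$, the regret is at most

$$nM+Lm+\frac n2+(n+1)\le3nM.$$

This proves (b). It also proves (a) when $M\ge2Lm/\Delta$, since then $M=\lceil\sqrt{T\ln T}\rceil$. In the remaining case,

$$\sqrt{T\ln T}<\frac{2Lm}\Delta=O\!\left(\frac{L^2\ln T}{\Delta^3}\right).$$

Multiplying by $\sqrt{T/\ln T}$ gives $T=O(L^2\sqrt{T\ln T}/\Delta^3)$, and the regret is at most $T$. ∎

## Appendix F: Proof of Proposition 2

**The case $M>mL$.** Fix agent $i$ and a list $\mathcal S$ with a copy, and condition on the schedules and the multiset of the agent's means. If $l=1$, or if the horizon leaves the agent at most $lm$ first-stage pulls, then all lists earn the same. So assume that $l\ge2$ and that pull $lm+1$ occurs in the first stage.

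An agent's *tape* is the sequence of $T$ rewards that its successive pulls would give, with the restart after pull $M$. It does not depend on when those pulls occur. The ideal tape $X^*$ follows the truthful schedule at the start of each run and uses mean $v^*$ elsewhere. Let $u^*$ be its payoff.

Generate $X^{\mathcal S}$, $X^{\mathcal O}$ and $X^*$ from common uniform variables, as in Appendix D. Since originals come first,

$$X^{\mathcal S}\le X^*\ \text{ coordinatewise},\qquad \mathbb E\big[X^*_{lm+1}-X^{\mathcal S}_{lm+1}\big]=g.$$

A larger tape receives at least as many pulls. Indeed, fix the rivals' tapes. Use one random seed per round to decide whether agent $i$ wins a tie, and one seed per rival pull to choose among tied rivals. The rivals are then served, among themselves, in an order that does not depend on agent $i$'s tape. Suppose that tapes $X\le X'$ have received equally many pulls before some round. The rivals' states then agree, so if $X$ is selected in that round, so is $X'$. Thus the count of $X$ never overtakes that of $X'$. It follows that $u(\mathcal S)\le u^*-g$.

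The tapes $X^{\mathcal O}$ and $X^*$ differ only if one of the two runs pulls a suboptimal arm $a$ after exploration. The first time this happens in a run, the $m$-sample average of $a$ is at least the $s$-sample average of a fixed optimal arm, for some $m\le s\le T$. By (2.1), $L\ge2$ and (C.1), for each $a$ this has probability at most

$$2Te^{-m\Delta^2}\le\frac1{T^2}\le\frac{\delta_a}{lT}.$$

The tapes thus differ with probability at most $g/T$, and $u(\mathcal O)\ge u^*-g\ge u(\mathcal S)$.

**The case $M=mL$.** Let $n=L=2$ and $T\ge6m+2$. Agent 2 has one arm that always pays $1$. Agent 1 has two Bernoulli arms, with prior uniform on $\{1/3,2/3\}$. Compare its truthful list with the list that adds $T$ copies of arm 1.

After round $\tau=4m$, agent 1 is selected with probability $1/2$ per round while all its rewards have been $1$, and never after a $0$. Its $s$-th second-stage pull therefore contributes

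$$\Pr[\mathrm{Bin}(T-\tau,1/2)\ge s]\cdot\Pr[X_1=\dots=X_{M+s}=1]$$

to its payoff. The two lists earn the same in the first stage and for $s\le2m$. For $s=2m+j$, the second factor is

$$\mathbb E\Big[(\mu_1\mu_2)^{2m}\Big(\frac{\mu_1+\mu_2}2\Big)^j\Big]$$

for the truthful list, whose two arms remain tied. For the replicating list it is, by symmetry,

$$\mathbb E\big[(\mu_1\mu_2)^{2m}\mu_1^j\big]=\mathbb E\Big[(\mu_1\mu_2)^{2m}\,\frac{\mu_1^j+\mu_2^j}2\Big].$$

By convexity, the latter is at least the former for every $j\ge1$, and strictly larger for $j=2$. The term $j=2$ has positive weight because $T-\tau\ge2m+2$. Replication is therefore strictly profitable. ∎
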